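# Asymptotic Laws for the Floquet Spectrum of Systems with Periodic Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-transformation makes a periodic delay constant, but it does not reveal whether the system has the spectrum of a constant-delay system. Otto, Müller and Radons predicted that the real part of the $m$-th Floquet exponent decreases either logarithmically or linearly in $m$, depending on the dynamics of $t\mapsto t-\tau(t)$. We prove precise forms of both laws for positive periodic $C^1$ delays with $\dot\tau<1$. For real scalar equations with nonzero delayed gain, we obtain a counting law valid for every such delay. Its constant, which may vanish, is a generalized geometric mean of the derivative of the time-transformation. For hyperbolically mode-locked delays we find the exact linear slope, to which both attracting and repelling orbits contribute. We also show that the two laws are not exhaustive, even for sinusoidal delays. For each fixed delay, the leading terms of the logarithmic and linear laws carry over to almost every system in any dimension. The proofs rest on an exact formula that expresses the Floquet multipliers through volumes of point configurations. The same formula limits how much delay modulation can stabilize a scalar negative feedback loop.

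## I. Introduction

A linear system with a periodic delay $\tau(t)$ has no explicit characteristic equation in general. Its modes are described by Floquet exponents, with real parts $\chi_1\ge\chi_2\ge\cdots$. The first of these decides stability. The whole sequence determines how many modes a reduced model needs in order to capture all behavior down to a given decay rate. For a scalar equation with constant delay $\tau$, it is classical that $\chi_m\sim-\tau^{-1}\log m$.

Time-transformations suggest that this picture might persist. Solving an Abel equation gives a new time in which the delay is constant and the system matrices are multiplied by a scalar $\dot h$ [1]–[3]. Chun, Kisole, Peet and Seiler [1] expand $h$ for a small periodic variation and use bounds on $\dot h$ in a stability test. However, their expansion excludes resonant frequencies, and $\dot h$ can grow over time [2].

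Otto, Müller and Radons [4], [5] connected this difficulty with the circle map $g(t)=t-\tau(t)$. They proposed a dichotomy: $\chi_m$ decreases logarithmically if $g$ is conjugate to a rotation, and linearly if $g$ is mode-locked. Their derivation uses finite-section approximations whose convergence is assumed, and it obtains the slope from an attracting periodic orbit of $g$. To our knowledge, the dichotomy has not been proved.

This paper proves the following laws for $\chi_m$. Here $\tau$ is positive, periodic and $C^1$, with $\dot\tau<1$. The quantities $\rho$, $\kappa$, $\Gamma$, $\nu$ depend only on the delay and are defined in Section II.

| Delay | Every real scalar equation with delayed gain $b\ne0$ | Almost every real $n$-dimensional system |
|---|---|---|
| $\kappa>0$ | $-\frac1\rho\log\frac{\pi m}{\rho\kappa\lvert b\rvert}+o(1)$ | $-\frac1\rho\log m+O(\log\log m)$ |
| Locked and hyperbolic | $-(1+o(1))\frac m\Gamma$ | $-(1+o(1))\frac m{n\Gamma}$ |
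| Analytic and locked, with tangency order $\nu\ge1$ | $-\frac{\nu+1}{\nu\rho}\log m+O(1)$ | $-\frac{\nu+1}{\nu\rho}\log m+O(\log\log m)$ |

The slope in the second row involves the repelling orbits of $g$ as well as the attracting ones. The third row falls outside the proposed dichotomy. We also find sinusoidal delays, conjugate to a rotation, for which $\chi_m/\log m$ has no limit.

Several earlier ideas are used. Mallet-Paret and Nussbaum [6] proved positivity of the exterior powers of one parity for scalar equations with constant delay and signed feedback. They deduced lower bounds on the multipliers from a pointwise bound on the gain. Our volume formula has the same parity rule and gives a bound by a geometric mean. Its configurations are a variant of the bead model [7], whose volumes on a torus were expressed by Fredholm determinants by Johnston [8]. Montes-Rodríguez, Rodríguez-Martínez and Shkarin [9] studied Volterra composition operators on an interval, where the derivatives at both fixed endpoints govern the norms of the powers. Passing from one example to generic parameters by subharmonicity follows Christiansen's work on resonances [10].

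Section III treats scalar equations and includes the limit on stabilization. Section IV treats systems. Section V applies the results to the sinusoidal delays of [1], and Section VI lists what remains open.

### Notation

For $k\in\mathbb Z$, $g^k$ is the $k$-th iterate of $g$. The Lebesgue measure of a set $B$ is $|B|$. We write $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. The relation $u\sim v$ means $u/v\to1$, and $u\asymp v$ means that $u/v$ is bounded above and below by positive constants. The $m$-th exterior power of an operator $V$ is $\wedge^mV$.

## II. Problem Formulation and Preliminaries

Consider the Delay Differential Equation (DDE)

$$\dot x(t)=A_0x(t)+A_1x(t-\tau(t)),\tag{1}$$

where $A_0,A_1$ are $n\times n$ matrices. Throughout, $\tau$ is positive, $C^1$ and $P$-periodic, with $\dot\tau<1$. The *scalar equation* is

$$\dot x(t)=ax(t)+bx(t-\tau(t)),\qquad a,b\in\mathbb R,\quad b\ne0.\tag{2}$$

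Let $\mu_1,\mu_2,\dots$ be the Floquet multipliers for the period $P$, repeated by algebraic multiplicity and ordered by decreasing modulus [11, Ch. 8]. A finite list is padded with zeros. Define

$$\chi_m=\tfrac1P\log|\mu_m|,\qquad S_m=\chi_1+\dots+\chi_m,\qquad \mathcal N(R)=\#\{m:\chi_m\ge-R\}.$$

The DDE is exponentially stable if and only if $\chi_1<0$.

Call $T=kP$, $k\in\mathbb N$, *admissible* if $T\ge2\max\tau$. Let $\mathcal M_T$ be the compact operator that maps an $H^1$ history on $[-T,0]$ to the solution on $[0,T]$, with the two intervals identified. Its nonzero eigenvalues are the nonzero $\mu_j^k$.

The map $g(t)=t-\tau(t)$ is the lift of a diffeomorphism of the circle $\mathbb R/P\mathbb Z$. We use the standard theory of such maps [12, Ch. 11]. There is a number $\rho>0$, the *mean delay*, such that

$$|t-g^k(t)-k\rho|\le P\qquad\text{for all } t\in\mathbb R,\ k\in\mathbb Z.\tag{3}$$

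A time-transformation to the constant delay $\rho$ is an increasing solution of the Abel equation

$$g(h(\lambda))=h(\lambda-\rho).\tag{4}$$

**The constant $\kappa$.** An *invariant density* is a $P$-periodic function $v\ge0$ with mean one such that $v(g(t))\dot g(t)=v(t)$ almost everywhere. Set

$$\mathcal E(v)=-\frac1P\int_0^Pv\log v\,dt,\qquad \kappa=\sup_v e^{\mathcal E(v)}\in[0,1],$$

with $\kappa=0$ if there is no invariant density. We identify $v$ with the probability measure $v\,dt/P$, and set $\mathcal E=-\infty$ on measures that have no density. Then $\mathcal E$ is weakly upper semicontinuous, since $-\mathcal E$ is a relative entropy. Hence the supremum is attained when $\kappa>0$, and $\kappa=1$ exactly when $\tau$ is constant.

Suppose (4) has a $C^1$ solution with $\dot h>0$ and $h(\lambda+P)=h(\lambda)+P$. Then $(h^{-1})'$ is an invariant density, so

$$\kappa\ge\exp\Big(\frac1P\int_0^P\log\dot h(\lambda)\,d\lambda\Big).\tag{5}$$

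Equality holds if $\rho/P$ is irrational, because $g$ then has only one invariant probability measure.

**Locked delays.** If $\rho/P$ is rational, choose $q\in\mathbb N$ so that $T=q\rho$ is admissible, and put $f=g^q+T$. The set $F$ of fixed points of $f$ is nonempty and $g$-invariant. The delay is *locked* if $F\ne\mathbb R$.

For $t\in F$, let $\gamma(t)=q^{-1}\log\dot f(t)$. The delay is *hyperbolic* if $\gamma\ne0$ on $F$. In that case $F\cap[0,P)$ is finite, and we set

$$\Gamma=\frac{\rho^2}P\sum_{t\in F\cap[0,P)}\frac1{|\gamma(t)|}.\tag{6}$$

If a locked delay is real analytic, its *tangency order* $\nu$ is one less than the largest multiplicity of a real zero of $f(t)-t$. Thus $\nu=0$ is the hyperbolic case. None of $F,\gamma,\nu$ depends on the choice of $q$.

## III. Main Results: The Spectrum of Scalar Equations

### A. A Volume Formula

A *window* is an interval $(g(t),t]$. Fix an admissible $T=kP$. Extend a tuple $0\le t_1<\dots<t_N<T$ to a configuration $X=\{t_i\}_{i\in\mathbb Z}$ by $t_{i+N}=t_i+T$.

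Let $\Omega^n_T(N,m)$ be the set of tuples for which every window contains at least $m-n$ and at most $m$ points of $X$. We omit the superscript when $n=1$. The empty tuple has measure one. Let $e_m(T)$ be the $m$-th elementary symmetric function of the numbers $\mu_j^k$.

**Theorem 1.** *For the scalar equation (2),*

$$e_m(T)=\sum_{N\ge0}\big((-1)^{m+1}b\big)^N\int_{\Omega_T(N,m)}e^{aW}\,dt_1\cdots dt_N,\tag{7}$$

*where $W=mT-\sum_{i=1}^N\tau(t_i)\in[0,T]$. For (1) with complex matrices and diagonal $A_0$,*

$$|e_m(T)|\le2^ne^{nT\|A_0\|}\sum_{N\ge0}\big(n^2\|A_1\|\big)^N\,|\Omega^n_T(N,m)|.\tag{8}$$

*In both cases $\sum_j|\mu_j|^k<\infty$, and along admissible $T$,*

$$S_m=\limsup_{T\to\infty}\tfrac1T\log|e_m(T)|.\tag{9}$$

The proof uses a determinant identity of a kind familiar for interlacing points on a circle (compare [8]). For $a\in\mathbb C$ and small $\zeta\ne0$, put

$$G_a(u,s)=\frac{e^{a(u-s)}\,(\zeta e^{aT})^{\lceil(s-u)/T\rceil}}{1-\zeta e^{aT}}.$$

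**Lemma 1.** *Let $(u_i)$ and $(s_i)$ be strictly increasing, with $u_{i+N}=u_i+T$ and $s_{i+N}=s_i+T$. If some integer $m$ satisfies*

$$s_{i-m}\le u_i<s_{i-m+1}\quad\text{for all }i,\tag{10}$$

*then, with $W=\sum_{i=1}^N(u_i-s_{i-m})\in[0,T]$,*

$$(1-\zeta e^{aT})\det[G_a(u_i,s_j)]_{i,j=1}^N=(-1)^{m(N-1)}\zeta^me^{aW}.$$

*Otherwise the determinant is zero.*

*Proof.* Put $z=\zeta e^{aT}$ and define $l(i)$ by $s_{l(i)}\le u_i<s_{l(i)+1}$. Row $i$ of the matrix $[z^{\lceil(s_j-u_i)/T\rceil}]$ is $r_{l(i)}$, where $r_l=(z^{\lceil(j-l)/N\rceil})_{j=1}^N$.

Since $r_{l-N}=zr_l$, the determinant vanishes unless $l(1),\dots,l(N)$ are distinct modulo $N$. The function $l$ is nondecreasing and $l(i+N)=l(i)+N$. Distinctness therefore forces $l(i)=i-m$ for some $m$.

For $m=0$, the entries are $1$ on and below the diagonal and $z$ above it, so the determinant is $(1-z)^{N-1}$. Increasing $m$ by one permutes the rows cyclically and multiplies one row by $z$. Finally, restore the factors $e^{a(u_i-s_j)}/(1-z)$ and use $\sum_{i=1}^Ns_{i-m}=\sum_{i=1}^Ns_i-mT$. ∎

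*Proof of Theorem 1.* First, we construct an entire function whose zeros give the multipliers. Represent $x\in H^1[0,T]$ by $\mathbf x=(\xi,u)$, where

$$x(t)=e^{A_0t}\xi+\int_0^te^{A_0(t-s)}u(s)\,ds.$$

The image $\tilde x=\mathcal M_Tx$ is determined by

$$\tilde\xi=x(T),\qquad \tilde u(t)=\begin{cases}A_1\tilde x(g(t)),&g(t)\ge0,\\ A_1x(g(t)+T),&g(t)<0.\end{cases}$$

Write this as $\tilde{\mathbf x}=\mathcal K_0\tilde{\mathbf x}+\mathcal K_1\mathbf x$. Both operators have bounded kernels if the components of $\xi$ are placed on atoms of the measure space. The operator $\mathcal K_0$ is nilpotent because $\min\tau>0$. Thus

$$I-\mathcal K_0-\zeta\mathcal K_1=(I-\mathcal K_0)(I-\zeta\mathcal M_T).$$

Let $D_T(\zeta)$ be the classical Fredholm series $\sum_N\frac{(-1)^N}{N!}\int\det[K(y_i,y_j)]$ for the kernel $K$ of $\mathcal K_0+\zeta\mathcal K_1$. For a bounded kernel, this series equals $\exp(-\int K(y,y))$ times the Carleman determinant $\det_2$. Moreover, $\det_2$ is multiplicative up to a zero-free exponential factor [13, Ch. 9]. Hence $D_T$ is entire, $D_T(0)=1$, and its zeros are the numbers $\mu_j^{-k}$, with multiplicity.

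Next, we expand $D_T$. Let $A_0=\operatorname{diag}(a_1,\dots,a_n)$, and call the indices $1,\dots,n$ *colors*. Eliminate $\xi$ by the Schur determinant formula in each term of the series. For small $\zeta$, this produces the factor $\prod_c(1-\zeta e^{a_cT})$ and the kernel $A_1\operatorname{diag}_c\big(G_{a_c}(g(t),s)\big)$. Expanding each row gives

$$D_T(\zeta)=\prod_c(1-\zeta e^{a_cT})\sum_N(-1)^N\sum_{(c_i),(c_i')}\int\prod_i(A_1)_{c_ic_i'}\,\det\big[\delta_{c_i'c_j}G_{a_{c_j}}(g(t_i),t_j)\big].\tag{11}$$

The integral is over $0\le t_1<\dots<t_N<T$.

The determinant vanishes unless each color labels equally many rows and columns. In that case it factors over the colors, up to sign. By Lemma 1, a color $c$ that occurs contributes, together with its prefactor, either zero or $\pm\zeta^{m_c}e^{a_cW_c}$ with $W_c\in[0,T]$. In the latter case, (10) gives

$$\sum_{i:\,c_i'=c}\Big\lfloor\frac{y-g(t_i)}T\Big\rfloor-\sum_{j:\,c_j=c}\Big\lfloor\frac{y-t_j}T\Big\rfloor\in\{m_c-1,m_c\}\quad\text{for all }y.\tag{12}$$

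A color that does not occur contributes $1-\zeta e^{a_cT}$. This consists of two terms of the same form, with $m_c=0$ and $m_c=1$, and (12) holds for both.

Sum (12) over $c$ and take $y=g(t)$. The left side becomes the number of points of $X$ in $(g(t),t]$. Therefore only $\Omega^n_T(N,m)$ contributes to the coefficient of $\zeta^m$, and that coefficient is bounded by the right side of (8).

Two adjacent windows fit in an interval of length $T$, so a contributing tuple has $N\ge2(m-n)$. Since $|\Omega_T^n(N,m)|\le T^N/N!$, the order of $D_T$ is at most $1/2$. Hadamard's theorem now gives $\sum|\mu_j|^k<\infty$ and

$$D_T(\zeta)=\prod_j(1-\mu_j^k\zeta)=\sum_m(-\zeta)^me_m(T).\tag{13}$$

This proves (8).

Now let $n=1$. For almost every tuple, $g(X)$ and $X$ are disjoint, because $0<\tau<T$. For such a tuple, the number of points in $(g(t),t]$ jumps up by one at each $t=t_i$. Membership in $\Omega_T(N,m)$ is then equivalent to

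$$t_{i-m}<g(t_i)<t_{i-m+1}\quad\text{for all }i.\tag{14}$$

Lemma 1, (11) and (13) give (7).

Finally, write $e_m(kP)=\sum_{|I|=m}\mu_I^k$, where $\mu_I=\prod_{j\in I}\mu_j$. For admissible $k_0P$,

$$\sum_{k\ge k_0}e_m(kP)z^k=\sum_I\frac{(\mu_Iz)^{k_0}}{1-\mu_Iz}.$$

Equal values of $\mu_I$ give equal residues, so no pole cancels. The radius of convergence is thus $1/|\mu_1\cdots\mu_m|$, which proves (9). ∎

Call $m$ *matched* if $(-1)^{m+1}b>0$. All terms of (7) are then nonnegative. For $z>0$, define

$$Z_T(m,z)=\sum_Nz^N|\Omega_T(N,m)|,\qquad p_m(z)=\limsup_{T\to\infty}\tfrac1T\log Z_T(m,z).$$

Theorem 1 gives

$$S_m\le p_m(|b|)+|a|\ \text{ for all }m,\qquad S_m\ge p_m(|b|)-|a|\ \text{ for matched }m.\tag{15}$$

Apply (15) with $a=0$ and $b=(-1)^{m+1}z$. Since $S_m/m$ is nonincreasing, we also obtain

$$p_{m-1}(z)\ge\tfrac{m-1}m\,p_m(z),\qquad m\ge2.\tag{16}$$

### B. A Limit on Stabilization by Modulation

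The first consequence is a comparison with a time-invariant equation. It involves no asymptotics and no smallness assumption.

**Theorem 2.** *Suppose $\kappa>0$. Let $S_m^\circ$ be the sum of the real parts of the $m$ rightmost characteristic roots of*

$$\dot x(t)=ax(t)+\kappa b\,x(t-\rho).\tag{17}$$

*Then (2) satisfies $S_m\ge S_m^\circ$ for every matched $m$. If $a\le0$ and $b<0$, exponential stability of (2) implies exponential stability of (17).*

Thus, for $a\le0$ and $b<0$, no stable gain exceeds $1/\kappa$ times the critical gain for the constant delay $\rho$. For $a=0$, stability requires $\kappa|b|\rho<\pi/2$.

*Proof.* Let $v$ be an invariant density with $e^{\mathcal E(v)}=\kappa$, and put $\phi(t)=\int_0^tv$. Invariance makes $\phi-\phi\circ g$ constant. The constant is $\rho$, by (3) and the boundedness of $\phi(t)-t$.

Define $h(\lambda)=\min\{t:\phi(t)=\lambda\}$. This function may have jumps. It is strictly increasing, solves (4), commutes with translation by $P$, and sends Lebesgue measure to $v\,dt$. By (4), the mean of $\tau\circ h$ is $\rho$. Therefore

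$$\psi=\log\big(|b|e^{-a\tau}/v\big)\circ h$$

is integrable over a period, with mean $\log(\kappa|b|)-a\rho$.

Let $\Omega^\circ$ be the set $\Omega_T(N,m)$ for the constant delay $\rho$. View its elements as subsets of $\mathbb R/T\mathbb Z$. By (4) and (14), $h$ maps almost every element of $\Omega^\circ$ into $\Omega_T(N,m)$. Hence

$$\int_{\Omega_T(N,m)}\prod_i|b|e^{-a\tau(t_i)}\ \ge\ \int_{\Omega^\circ}e^{\sum_i\psi(\lambda_i)}\ \ge\ \big(\kappa|b|e^{-a\rho}\big)^N|\Omega^\circ|.$$

For the second inequality, average over all rotations of the circle, which preserve $\Omega^\circ$, and apply Jensen's inequality. Multiply by $e^{amT}$ and sum over $N$. Then (7) and (9), applied to both equations, give $S_m\ge S_m^\circ$.

If $a\le0$ and $b<0$, all real characteristic roots of (17) are negative. A root with nonnegative real part therefore comes with a distinct conjugate, so $S_2^\circ\ge0$. As $m=2$ is matched, this gives $2\chi_1\ge S_2\ge0$. ∎

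### C. The Logarithmic Law

The comparison in Theorem 2 becomes sharp as $m\to\infty$. No arithmetic condition on $\rho/P$ is needed.

**Theorem 3.** *For every delay as in Section II, the scalar equation (2) satisfies*

$$\lim_{R\to\infty}e^{-\rho R}\mathcal N(R)=\frac{\rho\kappa|b|}\pi.$$

*Equivalently, $\chi_m+\rho^{-1}\log m\to\rho^{-1}\log(\rho\kappa|b|/\pi)$, where the limit is $-\infty$ if $\kappa=0$.*

*Proof.* Fix $\ell\ge2$ and define

$$w_j=(g^{-j})',\qquad \bar w=(w_0w_1\cdots w_{\ell-1})^{1/\ell},\qquad L_\ell=\max_I\int_I\bar w,$$

where $I$ ranges over windows. A *block* is a union $\bigcup_{j=0}^{\ell-1}g^{-j}(I)$ of $\ell$ consecutive windows.

First, we bound the contribution of one block to $Z_T(m,z)$. Pull the points back to $I$ by setting $X_j=g^j(X)\cap I$. Each layer $X_j$ has $m-1$ or $m$ points. For $s\in I$, the window $(g^{-j}(s),g^{-j-1}(s)]$ contains

$$\#\{y\in X_j:y>s\}+\#\{y\in X_{j+1}:y\le s\}$$

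points. Outside a null set, the points of $X_j$ and $X_{j+1}$ therefore alternate. In particular, the numbers of points of $X_j$ and $X_0$ in any interval differ by at most $\ell$.

The Jacobian of the change of variables is $\prod_j\prod_{s\in X_j}w_j(s)$. The functions $\psi_j=\log(w_j/\bar w)$ are uniformly continuous and sum to zero. Approximating them by step functions gives

$$\sum_j\sum_{s\in X_j}\psi_j(s)=\sum_j\Big(\sum_{s\in X_j}\psi_j(s)-\sum_{s\in X_0}\psi_j(s)\Big)=o(m),$$

uniformly in $I$ and $X$. We may thus replace every $w_j$ by $\bar w$ at the cost of a factor $e^{o(m)}$. Use $\int\bar w$ as a new coordinate. It remains to bound the volume of $\ell$ alternating layers in $[0,L_\ell]$.

Remove the last point from each layer that has $m$ points, and fix which of each two neighboring layers comes first. This costs a factor independent of $m$. Every layer now has $r=m-1$ points.

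On ordered tuples, the indicator of $s_1<s_1'<\dots<s_r<s_r'$ equals $\det[\mathbf 1_{s_j<s_i'}]$ almost everywhere. This is the kernel of $\wedge^rV$, where $V$ is the integration operator on $L_2[0,L_\ell]$. The opposite order gives its adjoint. The singular values of $V$ are $L_\ell/(\pi(i-\frac12))$, so the volume is at most

$$\frac{L_\ell^r}{r!}\,\|\wedge^rV\|^{\ell-1}=\frac{L_\ell^r}{r!}\Big(\prod_{i=1}^r\frac{L_\ell}{\pi(i-\frac12)}\Big)^{\ell-1}=e^{o(m)}\pi^m\Big(\frac{eL_\ell}{\pi m}\Big)^{m\ell}.$$

By (3), $[0,T]$ consists of $T/(\ell\rho)+O(1)$ blocks and a remainder of bounded length. Drop all constraints between these pieces. The remainder contributes a bounded factor, and the weight $z$ contributes $z^{m\ell+O(1)}$ per block. Hence, for fixed $\ell$ and $m\to\infty$,

$$p_m(z)\le\frac m\rho\Big(\log\frac{ezL_\ell}{\pi m}+\frac{\log\pi}\ell+o(1)\Big).\tag{18}$$

Next, we show that

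$$\limsup_{\ell\to\infty}L_\ell\le\rho\kappa.\tag{19}$$

Let $I$ attain $L_\ell$. Transport the probability density $\bar w/L_\ell$ on $I$ to each window $g^{-j}(I)$, $0\le j<\ell$. This defines a density $\varphi$ of mass $\ell$ on the block, with

$$-\int\varphi\log\varphi=\sum_j\int_I\frac{\bar w}{L_\ell}\log\frac{L_\ell w_j}{\bar w}=\ell\log L_\ell.$$

The block lies in an interval of length $kP$, where $k$ is an integer and $kP/\ell\to\rho$. The function $v_\ell(t)=\frac P\ell\sum_i\varphi(t+iP)$ has mean one. Concavity of $-x\log x$, applied to the $k$ translates, gives

$$\log L_\ell\le\log(kP/\ell)+\mathcal E(v_\ell).$$

The measure $v_\ell\,dt/P$ differs from its image under $g$ by at most $2/\ell$ in total variation. Every weak limit is therefore invariant. Upper semicontinuity of $\mathcal E$ proves (19).

Combining (15), (18) and (19) gives

$$\limsup_{m\to\infty}\Big(\frac{\rho S_m}m+\log m\Big)\le\log\frac{e\rho\kappa|b|}\pi.\tag{20}$$

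If $\kappa=0$, the theorem follows from $\chi_m\le S_m/m$.

Finally, let $\kappa>0$. The characteristic roots of (17) have imaginary parts $2\pi j/\rho+O(1)$, $j\in\mathbb Z$, and satisfy $|s-a|=\kappa|b|e^{-\rho\operatorname{Re}s}$. The $m$-th largest real part is thus $\rho^{-1}\log\frac{\rho\kappa|b|}{\pi m}+o(1)$. Theorem 2 and (20) give, for matched $m$,

$$S_m=\frac m\rho\log\frac{e\rho\kappa|b|}{\pi m}+o(m).$$

By monotonicity, $\chi_m$ lies between the averages of $\chi_j$ over $(m,(1+\delta)m]$ and over $((1-\delta)m,m]$. Round the endpoints away from $m$ to matched indices. Letting $m\to\infty$ and then $\delta\to0$ completes the proof. ∎

For a known gain $b$, the spectrum therefore detects whether the delay is constant, since only a constant delay has $\kappa=1$.

### D. Locked Delays

Suppose $F\cap[0,P)$ is finite. Then there is no invariant density, and Theorem 3 gives only $\mathcal N(R)=o(e^{\rho R})$. The true rate comes from solving an Abel equation between consecutive points of $F$.

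**Theorem 4.** *Consider the scalar equation (2) with a locked delay.*

*(i) If the delay is hyperbolic, then $\mathcal N(R)\sim\Gamma R$. Equivalently, $\chi_m\sim-m/\Gamma$.*

*(ii) If the delay is real analytic with tangency order $\nu\ge1$, then*

$$\chi_m=-\frac{\nu+1}{\nu\rho}\log m+O(1).$$

*Proof.* Let $T=q\rho$ and $f=g^q+T$ as in Section II. Shift time so that $0\in F$. For $R\ge0$, we estimate

$$J(R)=\sum_j(\chi_j+R)^+=\max_{m\ge0}(S_m+mR)=\int_{-\infty}^R\mathcal N.$$

A *gap* is a component of $\mathbb R\setminus F$. Its sign is the sign of $f(t)-t$ on it. On each gap $I$, choose a monotone bijection $\eta_I:\mathbb R\to I$ that is affine on $[0,1]$ and satisfies

$$f(\eta_I(\lambda))=\eta_I(\lambda-1).$$

It is increasing on negative gaps and decreasing on positive gaps. The intervals $\eta_I([i,i+1])$, $i\in\mathbb Z$, are the *cells* of $I$.

Let $\eta_I(\lambda)$ approach an endpoint $t$ of $I$. If $\gamma(t)\ne0$, the chain rule gives

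$$\log|\dot\eta_I(\lambda)|\sim-q|\gamma(t)|\,|\lambda|.\tag{21}$$

If $f$ is analytic and $t$ is a zero of $f-\mathrm{id}$ of multiplicity $\nu'+1\ge2$, then

$$|\dot\eta_I(\lambda)|\asymp|\lambda|^{-1-1/\nu'}.\tag{22}$$

Indeed, the increments of $|\eta_I(i)-t|^{-\nu'}$ tend to a nonzero constant. The $i$-th cell thus lies at distance $\asymp|i|^{-1/\nu'}$ from $t$ and has length $\asymp|i|^{-1-1/\nu'}$. The distortion of $\eta_I$ on a cell is bounded, since $\log\dot f$ is Lipschitz and the cell lengths are summable.

We also use the following elementary estimates as $z\to\infty$. Both $\sum_{i\ge1}\log^+(z\beta_i)$ and $\sum_{i\ge1}\log(1+z\beta_i)$ are

$$\sim\frac{(\log z)^2}{2c}\ \text{ if }\log\beta_i\sim-ci,\qquad\quad \asymp z^{\nu'/(\nu'+1)}\ \text{ if }\beta_i\asymp i^{-1-1/\nu'}.\tag{23}$$

*Upper bound.* Jensen's formula for (13), together with (7), gives

$$TJ(R)\le|a|T+\log\sum_{N,m}|b|^Ne^{RTm}|\Omega_T(N,m)|.$$

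Take a configuration in $\Omega_T(N,m)$ and put $d=qm-N$. The interval $(f(y)-T,y]=(g^q(y),y]$ is a union of $q$ windows. It therefore contains between $q(m-1)$ and $qm$ points. The interval $(f(y)-T,f(y)]$ contains exactly $N$ points.

Taking $y\in F$ gives $0\le d\le q$. Taking $y$ in a gap shows that, ignoring endpoints, a negative cell contains at most $d$ points and a positive cell at most $q-d$ points.

Put $z=|b|e^{\rho R}$, so that $|b|^Ne^{RTm}\le e^{RT}z^N$. The total weight of at most $d$ points in a cell $Q$ is

$$\sum_{i\le d}\frac{(z|Q|)^i}{i!}\le(1+z|Q|)^d.$$

Let $\Phi_\pm=\sum_Q\log(1+z|Q|)$, summed over the cells of sign $\pm$ in $[0,T]$. The terms with a fixed $d$ add up to at most $\exp(RT+d\Phi_-+(q-d)\Phi_+)$. Hence

$$J(R)\le\rho^{-1}\max(\Phi_-,\Phi_+)+R+O(1).\tag{24}$$

In case (i), each point of $F$ is an endpoint of exactly one gap of each sign. By (21) and (23),

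$$\Phi_\pm\sim\frac{\rho^2R^2}{2q}\sum_{t\in F\cap[0,T)}\frac1{|\gamma(t)|}=\frac{\rho\Gamma R^2}2.$$

In case (ii), $\Phi_\pm=O(e^{\rho R\nu/(\nu+1)})$.

*Lower bound.* Fix a sign and $\delta\in(0,1)$. Consider the gaps $I$ of that sign inside the window $I_0=(g(0),0]$. For $l,j\in\mathbb Z$, define the disjoint intervals

$$B_{I,l,j}=g^j\circ\eta_I\Big(\frac{j+(1+2\delta)l+[0,\delta]}q\Big).$$

They satisfy $B_{I,l,j+q}=B_{I,l,j}-T$. Put $\beta_{I,l}=\min_j|B_{I,l,j}|$. Retain the pairs $(I,l)$ with $z\beta_{I,l}>1$, and let $K$ be their number. Then $K$ is finite and tends to infinity with $R$.

Form $X$ by choosing one point in $B_{I,l,j}$ for each retained pair and each $j$. Let $X_j=g^{-j}(X)\cap I_0$. Every window has the form $(g^{j+1}(s),g^j(s)]$ with $s\in I_0$, and it contains

$$K+\#\{y\in X_j:y\le s\}-\#\{y\in X_{j+1}:y\le s\}\tag{25}$$

points.

In the coordinate $\eta_I^{-1}$, the point of $X_j$ with label $l$ precedes the point of $X_{j+1}$ with label $l$. The latter precedes every point of $X_j$ with a larger label. Hence (25) takes values in $\{K,K+1\}$ for negative gaps, and in $\{K-1,K\}$ for positive gaps. Set $m=K+1$ in the first case and $m=K$ in the second.

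For every $k\in\mathbb N$, all $kT$-periodic choices of $X$ now belong to $\Omega_{kT}(kqK,m)$. This gives $Z_{kT}(m,|b|)\ge\prod(|b|\beta_{I,l})^{kq}$, with the product over retained pairs. Therefore

$$p_m(|b|)+mR\ge\rho^{-1}\Psi,\qquad \Psi=\sum_{I,l}\log^+(z\beta_{I,l}).$$

One of $m$ and $m-1$ is matched. By (15) and (16),

$$J(R)\ge(1-1/m)\rho^{-1}\Psi-|a|.\tag{26}$$

In case (i), (21) gives $\log\beta_{I,l}\sim-(1+2\delta)|\gamma(t)||l|$ at an endpoint $t$. The windows $g^j(I_0)$, $0\le j<q$, partition $(-T,0]$, and $\gamma\circ g=\gamma$. Hence $\sum_{t\in F\cap I_0}1/|\gamma(t)|=\Gamma/\rho$. By (23),

$$\Psi\sim\frac{\rho\Gamma R^2}{2(1+2\delta)}.$$

Letting $\delta\to0$ in (26) and using (24) gives $J(R)\sim\Gamma R^2/2$. Since $\mathcal N$ is monotone, $\mathcal N(R)\sim\Gamma R$.

In case (ii), choose the sign of a gap that ends at a zero of multiplicity $\nu+1$. Then (22)–(24) and (26) give $J(R)\asymp e^{\rho R\nu/(\nu+1)}$. For any $L>0$,

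$$\frac{J(R)-J(R-L)}L\le\mathcal N(R)\le J(R+1).$$

A sufficiently large fixed $L$ gives $\mathcal N(R)\asymp e^{\rho R\nu/(\nu+1)}$, which is (ii). ∎

## IV. Extension to Systems

We now show that, for almost every system, the tail of the spectrum is determined to leading order by the delay and the dimension. Let $\sigma_m$ and $\Sigma_m$ denote $\chi_m$ and $S_m$ for the model equation $\dot x(t)=-x(t-\tau(t))$. By (15), $\Sigma_m=p_m(1)$ for even $m$. Write $A=(A_0,A_1)$.

**Theorem 5.** *Fix $n$ and a delay as in Section II.*

*(i) For every bounded set of complex pairs $A$, there is a constant $C$ such that $S_{nm}(A)\le n\Sigma_m+Cm$ for all even $m\ge2$.*

*(ii) For Lebesgue-almost every real pair $A$ and every $\delta\in(0,1)$, there is a constant $C$ such that, for large $m$,*

$$\sigma_{\lceil(1+\delta)m/n\rceil}-C\log\log m\ \le\ \chi_m(A)\ \le\ \sigma_{\lfloor(1-\delta)m/n\rfloor}+C\log\log m.$$

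Together with Theorems 3 and 4, part (ii) gives the last column of the table in Section I. For a hyperbolic delay, part (i) gives $\limsup\chi_m/m\le-1/(2n\Gamma)$ for every pair. Some exceptional set is necessary in (ii), as $A_1=0$ shows.

*Proof.* First, suppose $A_0$ is diagonal. Take a configuration in $\Omega^n_T(N,nm)$, and put $d=\gcd(n,N)$ and $T'=nT/d$. For $r=1,\dots,d$, let

$$Y_r=\{t_i:i\equiv r \pmod n\}.$$

Each $Y_r$ is $T'$-periodic with $N/d$ points per period. Every window contains $m-1$ or $m$ of its points.

The original tuple is recovered by reducing $Y_1,\dots,Y_d$ modulo $T$ and sorting. This operation is a piecewise isometry, so it does not increase volume. Thus

$$|\Omega^n_T(N,nm)|\le|\Omega_{T'}(N/d,m)|^d\le Z_{T'}(m,1)^d.$$

Moreover, $dT'=nT$ and $N\le nm(1+T/\min\tau)$. Substitution into (8) and (9) gives

$$S_{nm}\le np_m(1)+n\|A_0\|+\frac{nm}{\min\tau}\log^+\big(n^2\|A_1\|\big).\tag{27}$$

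Next, we remove the restriction on $A_0$. Vesentini's theorem states that the logarithm of the spectral radius of a holomorphic operator-valued function is subharmonic, or identically $-\infty$ [14, Sec. 6.4]. The operator $\mathcal M_T$ is entire in $A$, and $e^{TS_{nm}}$ is the spectral radius of $\wedge^{nm}\mathcal M_T$. Hence $S_{nm}$ is subharmonic on every complex line.

Let $E=\operatorname{diag}(1,\dots,n)$. For $A$ in a bounded set and $z$ on a sufficiently large circle, $A_0+zE$ is diagonalized by a matrix with uniformly bounded condition number. Thus (27) gives the required bound for $(A_0+zE,A_1)$ on that circle. The maximum principle gives it at $z=0$. This proves (i).

For (ii), we may assume that all $\sigma_m$ are finite. Otherwise, (i) shows that all three expressions in (ii) are eventually $-\infty$.

The pair $A^*=(0,-I)$ satisfies $S_{nm}(A^*)=n\Sigma_m$. Fix a real direction $B$. For even $m$, put

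$$u_m(z)=\big(S_{nm}(A^*+zB)-n\Sigma_m\big)/m.$$

These functions are subharmonic and vanish at $0$. By (i), they are bounded above on each disc, uniformly in $m$.

Fix $r>0$. Jensen's formula bounds their Riesz masses on $|z|\le2r$. The Riesz decomposition and Harnack's inequality [14] then give

$$u_m(z)\ge-C_1+\int\log|z-w|\,d\omega_m(w),\qquad|z|\le r.$$

Here $\omega_m$ is a positive measure on $|w|\le2r$ with mass at most $C_1$, and $C_1$ is independent of $m$. Since $|z-w|^{-1/2}$ is uniformly integrable on $[-r,r]$, Jensen's inequality yields

$$\sup_m\int_{-r}^re^{-u_m(z)/(2C_1)}\,dz<\infty.$$

Let $m_k=2\lceil e^{\sqrt k}\rceil$. The subset of $[-r,r]$ where $u_{m_k}<-4C_1\log k$ has measure $O(k^{-2})$. Apply the Borel–Cantelli lemma on each line, and then use polar coordinates about $A^*$. For almost every real $A$, this gives

$$S_{nm_k}(A)=n\Sigma_{m_k}+O(m_k\log\log m_k).\tag{28}$$

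Finally, note that $m_{k+1}/m_k\to1$. Given a large $m$, choose terms $m',m''$ of this sequence with $nm'\ge m$, $nm'\sim m$ and $nm''\sim(1+\delta/2)m$. By monotonicity and (28),

$$\chi_m\ge\frac{S_{nm''}-S_{nm'}}{n(m''-m')}\ge\sigma_{m''}-O(\log\log m).$$

This proves the lower bound. Choosing two terms below $m/n$ in the same way proves the upper bound. ∎

If $A_0$ and $A_1$ are simultaneously triangular over $\mathbb R$, then $\mathcal M_T$ is block triangular. The spectrum is the union of the spectra of the diagonal equations. Theorems 2–4 then apply directly to each diagonal equation with nonzero delayed gain.

## V. Illustrative Examples

### A. Sinusoidal Delays

Let

$$\tau(t)=\tau_0+\epsilon\sin(\omega t),\qquad P=2\pi/\omega.$$

Fix $\epsilon,\omega>0$ with $\epsilon\omega<1$, and vary $\tau_0>\epsilon$.

The following facts are classical [12], [15]. The mean delay $\rho$ is continuous and nondecreasing in $\tau_0$. Each positive irrational value of $\rho/P$ is taken once. Each positive rational value is taken on a closed interval of positive length, called a *tongue*, where the delay is locked. The function $f(t)-t$ changes sign exactly when $\tau_0$ is interior to the tongue.

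Let $\mathcal C$ be the complement of the tongue interiors in $(\epsilon,\infty)$. A number $\alpha$ is *Diophantine* if $|\alpha-i/j|\ge cj^{-s}$ for some $c,s>0$ and all $i\in\mathbb Z$, $j\in\mathbb N$.

**Theorem 6.** *Consider the scalar equation (2) with this delay, and put $r_m=-\rho\chi_m/\log m$.*

*(i) In the interior of a tongue, $\chi_m\sim-m/\Gamma$.*

*(ii) At an endpoint of a tongue, $r_m\to2$.*

*(iii) If $\rho/P$ is Diophantine, then $\kappa>0$ and $r_m\to1$.*

*(iv) On a dense $G_\delta$ subset of $\mathcal C$, the ratio $\rho/P$ is irrational, $\liminf r_m=1$, and $\limsup r_m\ge2$.*

In case (iv), $g$ is conjugate to a rotation by Denjoy's theorem. These delays are conservative in the sense of [4], [5], yet no law $\chi_m\sim-C\log m$ holds.

*Proof.* For (i) and (ii), we recall a standard argument for this family (compare [16]). The entire function $g$ has two critical points modulo $P$, and they are complex conjugates. It has no finite asymptotic value. Otherwise translation by $P$ would give infinitely many, which is impossible for an entire function of finite order. All singular values of $f$ therefore lie on the two critical orbits of $g$, modulo $P$.

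By Fatou's theorem, every attracting fixed point and every attracting parabolic petal attracts a singular value [17]. Some $t_*\in F$ attracts a real gap. One critical orbit thus converges to the orbit of $t_*$ modulo $P$, along a real direction if $t_*$ is parabolic. By symmetry, the other critical orbit does the same. It follows that $\dot f>1$ on every other orbit in $F$, and that $t_*$ has only one attracting petal if it is parabolic.

If $\dot f(t_*)<1$, the delay is hyperbolic and $f(t)-t$ changes sign. Otherwise $t_*$ is a double zero, so $\nu=1$. The periodic function $f(t)-t$ then has no downward crossing, and hence no change of sign. Theorem 4 gives (i) and (ii).

The Herman–Yoccoz theorem states that a smooth circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation [18]. Thus (5) and Theorem 3 give (iii).

For (iv), note that $\rho$ is not constant near any point of $\mathcal C$. Tongue endpoints and Diophantine parameters are therefore both dense in $\mathcal C$, and $\mathcal C$ has no isolated points. The operators $\mathcal K_0,\mathcal K_1$ depend continuously on $\tau_0$ in the Hilbert–Schmidt norm, so each $|\mu_m|$ is continuous in $\tau_0$. By (ii) and (iii), the sets

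$$\bigcup_{m>k}\{r_m<1+1/k\}\qquad\text{and}\qquad\bigcup_{m>k}\{r_m>2-1/k\}$$

are open and dense in $\mathcal C$. Intersect them over $k$ and remove the countably many endpoints. Baire's theorem gives a dense $G_\delta$ set. Finally, $\liminf r_m\ge1$ always holds by Theorem 3. ∎

### B. Explicit Constants

The two-dimensional example in [1] has

$$A_0=\begin{bmatrix}-2&0\\0&-0.9\end{bmatrix},\qquad A_1=\begin{bmatrix}-1&0\\-1&-1\end{bmatrix}.$$

It is triangular, and both diagonal gains equal $-1$.

Suppose first that $|\tau_0-kP|<\epsilon$ for an integer $k\ge1$. Then $\rho=kP$. The set $F$ has two points per period, at which $\dot g=1\pm\theta$ with $\theta=\omega\sqrt{\epsilon^2-(\tau_0-kP)^2}$. Theorem 4 gives

$$\mathcal N(R)\sim2k^2P\Big(\frac1{|\log(1-\theta)|}+\frac1{\log(1+\theta)}\Big)R.$$

The second term, which comes from the repelling point, is the larger of the two.

Now fix a Diophantine value of $\rho/P$. For small $\epsilon$, Arnold's theorem [15] provides $\tau_0=\rho+O(\epsilon^2)$ and a solution of (4), analytic in $(\lambda,\epsilon)$, for which $h(\lambda)-\lambda$ is $P$-periodic. The first-order calculation of [1] gives

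$$\dot h(\lambda)=1+\epsilon\,\frac{\omega\sin(\omega\lambda+\omega\rho/2)}{2\sin(\omega\rho/2)}+O(\epsilon^2).$$

Since $\dot h$ has mean one, equality in (5) yields

$$\kappa=1-\frac{\epsilon^2\omega^2}{16\sin^2(\omega\rho/2)}+O(\epsilon^3).$$

The example then satisfies $\mathcal N(R)\sim(2\rho\kappa/\pi)e^{\rho R}$. For a scalar equation with $a\le0$ and $b<0$, Theorem 2 shows that this modulation raises the critical gain, relative to the constant delay $\rho$, by at most the factor

$$1+\frac{\epsilon^2\omega^2}{16\sin^2(\omega\rho/2)}+O(\epsilon^3).$$

## VI. Conclusion and Future Work

We expressed the symmetric functions of the Floquet multipliers of a scalar equation with periodic delay as weighted volumes of point configurations. This gave the exact constants in the logarithmic and linear laws, a third law for analytic delays with tangencies, and a limit on stabilization by modulation. For each fixed delay, the leading terms hold for almost every pair of system matrices.

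Three questions remain open. We do not know whether the exceptional set in Theorem 5 contains a pair with invertible $A_1$. The constant term of the logarithmic law is determined here only for systems that are triangular over $\mathbb R$. Finally, Theorem 5(ii) says nothing about a prescribed family with singular $A_1$, such as the second-order model of turning. An analogue of Theorem 2 for that model would bound the benefit of spindle speed variation.

## References

[1] J. Chun, S. Kisole, M. M. Peet, and P. Seiler, "Time-transformation-based analysis of systems with periodic delay via perturbative expansion," arXiv:2603.15961, 2026.

[2] S. Kisole, J. Chun, P. Seiler, and M. M. Peet, "Parameterization of seed functions for equivalent representations of time-varying delay systems," arXiv:2603.15948, 2026.

[3] K. Nah and J. Wu, "Normalization of a periodic delay in a delay differential equation," in *Trends in Biomathematics: Modeling Cells, Flows, Epidemics, and the Environment*, 2020, pp. 143–152.

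[4] A. Otto, D. Müller, and G. Radons, "Universal dichotomy for dynamical systems with variable delay," *Phys. Rev. Lett.*, vol. 118, 044104, 2017.

[5] D. Müller, A. Otto, and G. Radons, "From dynamical systems with time-varying delay to circle maps and Koopmanism," arXiv:1701.05136, 2017.

[6] J. Mallet-Paret and R. D. Nussbaum, "Tensor products, positive linear operators, and delay-differential equations," *J. Dynam. Differential Equations*, vol. 25, 2013; arXiv:1210.0919.

[7] C. Boutillier, "The bead model and limit behaviors of dimer models," *Ann. Probab.*, vol. 37, 2009.

[8] S. G. G. Johnston, "Continuous Kasteleyn theory for the bead model," arXiv:2207.13538, 2022.

[9] A. Montes-Rodríguez, A. Rodríguez-Martínez, and S. Shkarin, "Spectral theory of Volterra-composition operators," *Math. Z.*, vol. 261, 2009; and "Cyclic behaviour of Volterra composition operators," *Proc. London Math. Soc.*, vol. 103, 2011.

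[10] T. Christiansen, "Several complex variables and the distribution of resonances in potential scattering," *Comm. Math. Phys.*, vol. 259, 2005.

[11] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[12] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[13] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. Amer. Math. Soc., 2005.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[15] V. I. Arnold, "Small denominators I: Mappings of the circumference onto itself," *Amer. Math. Soc. Transl. Ser. 2*, vol. 46, 1965.

[16] A. Epstein, L. Keen, and C. Tresser, "The set of maps $F_{a,b}:x\mapsto x+a+\frac b{2\pi}\sin(2\pi x)$ with any given rotation interval is contractible," *Comm. Math. Phys.*, vol. 173, 1995.

[17] W. Bergweiler, "Iteration of meromorphic functions," *Bull. Amer. Math. Soc.*, vol. 29, 1993.

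[18] J.-C. Yoccoz, "Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne," *Ann. Sci. École Norm. Sup.*, vol. 17, 1984.
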